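# Straight Lines and the Convexity of Nearly Intersection-Complete Neural Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural code records which groups of place cells fire together, and it is convex if the place fields can be taken to be convex open sets. Codes that are closed under intersection are convex. However, removing one intersection can force certain regions onto a straight line, and a "wheel" may forbid such a line. In this article, we determine exactly which sequences of codewords of an intersection-complete code lie along a line in some convex realization. Beyond the requirement that each neuron fire during an interval, there is a single obstruction, which we call a ratchet, and it can be detected in polynomial time. We deduce that local obstructions and ratchets characterize convexity for all codes, with any number of maximal codewords, whose missing intersections lie along one path of facets. We also consider codes whose nonempty codewords are all intersections of maximal codewords, a class that contains every minimal code. For such codes with four maximal codewords, we classify convexity completely. It follows that a conjecture of Jeffs holds for these codes when no neuron lies in all four maximal codewords, but is false in general, already on six neurons.

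**Keywords:** Neural code, convex, intersection-complete, local obstruction, wheel, ratchet

**MSC Codes:** 05E45, 52A20, 52A35, 92C20

## 1. Introduction

A place cell fires when an animal is in a particular region, the place field of that cell. The sets of cells that fire together form a *neural code*. Because observed place fields are roughly convex, one wants to know which codes are *convex*, that is, arise from convex open sets. This problem is NP-hard [10].

The main positive result is due to Cruz *et al.*: a code that contains all intersections of its maximal codewords is convex [2]. When an intersection is missing, the code may have a *local obstruction* [3, 4]. It may also fail to be convex for a geometric reason, first found by Lienkaemper *et al.* [11]. The missing intersection forces several regions to lie along a line, while the rest of the code prevents this. The two halves of this argument were developed into *order-forcing* [8] and into *sunflowers* and *wheels* [6, 13]. All of these give necessary conditions for convexity. The following conjecture, recorded by Ahmed *et al.*, asks for a converse.

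**Conjecture 1.1** (Jeffs; see [1, Conjecture 1.1])**.** For codes with at most four maximal codewords, convexity is equivalent to the absence of both local obstructions and wheels.

The case of three maximal codewords is due to Johnston *et al.* [9]. Ahmed *et al.* sorted codes with four maximal codewords into twenty classes, L9 to L28, by the nerve of the maximal codewords. They proved the conjecture for L9 to L23, where no wheels are needed, and for minimal codes in L24 [1, Theorems 3.1 and 3.3]. In their constructions for L18 and L21, three maximal codewords lie along a line, and a fourth is glued on.

This article answers the general question behind those constructions. *Which sequences of codewords can lie along a line, once arbitrarily many other codewords are glued on?* For intersection-complete codes, we give a necessary and sufficient condition that can be checked by a greedy algorithm (Theorem 3.1). The obstruction, a *ratchet*, extends the one that underlies wheels. The main work is to build a realization when there is no ratchet.

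This yields characterizations of convexity for two families of codes (Theorems 3.2 and 3.3). Both families allow any number of maximal codewords, and both contain non-convex codes without local obstructions. We also classify the convex *max-generated* codes with four maximal codewords (Theorem 3.5). These are codes whose nonempty codewords are intersections of maximal codewords, so this settles minimal codes for all twenty nerves. The classification also shows that Conjecture 1.1 is false (Corollary 3.6). Table 1 gives a summary.

| Codes | Criterion | Result |
|---|---|---|
| Intersection-complete | A sequence lies on a line in some convex realization ⇔ it is feasible and has no ratchet | Theorem 3.1 |
| All missing intersections contain the core of one path of facets | Convex ⇔ no local obstructions, and the path has no ratchet | Theorem 3.2 |
| One missing intersection, lying in three maximal codewords that satisfy the Path-of-Facets Condition | Convex ⇔ a feasible sequence with no ratchet bypasses the missing intersection | Theorem 3.3 |
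| Max-generated, with no strict containments among nonempty pairwise intersections of maximal codewords | Convex ⇔ max-intersection-complete | Theorem 3.4 |
| Max-generated, four maximal codewords | Convex ⇔ max-intersection-complete, or no local obstructions and at most four exclusive pairs | Theorem 3.5 |

*Table 1. Summary of results. The terms are defined in Section 2.*

Section 2 contains definitions and the prior results we use. Section 3 states and proves our results, and Section 4 discusses what remains open.

## 2. Preliminaries

### 2.1. Neural codes

A *code* is a collection $\mathcal C$ of subsets of $[n]$, called *codewords*. We always assume $\varnothing\in\mathcal C$. The subsets of codewords are the *faces* of the simplicial complex $\Delta(\mathcal C)$. In examples, we write $123$ for $\{1,2,3\}$ and put maximal codewords in bold.

Given open sets $U_1,\dots,U_n\subseteq\mathbb R^d$, the *codeword at* a point $p$ is $c(p)=\{i:p\in U_i\}$. The sets form a *realization* of the code $\{c(p):p\in\mathbb R^d\}$. A code is *convex* if it has a realization by convex open sets. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$, with $U_\varnothing=\mathbb R^d$.

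The *trunk* of $\sigma$ is $\operatorname{Tk}(\sigma)=\{c\in\mathcal C:\sigma\subseteq c\}$ [7]. If $\operatorname{Tk}(\sigma)=\operatorname{Tk}(\sigma')$, then $U_\sigma=U_{\sigma'}$ in every realization. For a face $\sigma$, let $\langle\sigma\rangle$ be the intersection of the codewords in $\operatorname{Tk}(\sigma)$. Two faces $\sigma,\sigma'$ have the same trunk exactly when $\langle\sigma\rangle=\langle\sigma'\rangle$.

**Definition 2.1.** Let $\widehat{\mathcal C}$ be the set of all intersections of one or more codewords of $\mathcal C$. A *missing intersection* is an element of $\widehat{\mathcal C}\smallsetminus\mathcal C$. The code $\mathcal C$ is

1. *intersection-complete* if it has no missing intersections;
2. *max-intersection-complete* if it contains every intersection of maximal codewords;
3. *max-generated* if each nonempty codeword is an intersection of one or more maximal codewords.

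Two maximal codewords form an *exclusive pair* if no third maximal codeword contains their intersection.

### 2.2. Criteria for confirming convexity

**Lemma 2.2** ([2, Theorems 1.2 and 1.3])**.**

(a) Max-intersection-complete codes are convex.

(b) If $\mathcal C\subseteq\mathcal D\subseteq\Delta(\mathcal C)$ and $\mathcal C$ has a convex realization in $\mathbb R^d$, then $\mathcal D$ has one in $\mathbb R^{d+1}$.

### 2.3. Criteria for precluding convexity

The *link* of a face $\sigma$ consists of the faces $\rho$ that are disjoint from $\sigma$ and for which $\rho\cup\sigma$ is a face. A nonempty face is *mandatory* if its link is not contractible. A *local obstruction* is a mandatory face that is not a codeword. A code is *minimal* if its nonempty codewords are exactly the mandatory faces.

**Lemma 2.3.**

(a) Convex codes have no local obstructions [4, Theorem 3].

(b) Mandatory faces are intersections of maximal codewords [3, Lemma 1.4]. In particular, minimal codes are max-generated.

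(c) The link of $\sigma$ is homotopy equivalent to the nerve of the sets $F\smallsetminus\sigma$, where $F$ ranges over the maximal codewords containing $\sigma$ [11, Equation (2)].

**Definition 2.4** ([13, Definition 3.1])**.** A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of subsets of $[n]$ is a *wheel of a realization* if the following hold.

- **W(i):** The three pairwise intersections of $U_{\sigma_1},U_{\sigma_2},U_{\sigma_3}$ are the same nonempty set $Z$.
- **W(ii):** $Z\cap U_\tau=\varnothing$.
- **W(iii):** If $U_\tau$ and all three sets $U_{\sigma_j}\cap U_\tau$ are convex, then some segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.

It is a *wheel of the code* if it is a wheel of every realization.

Convex realizations have no wheels [13, Theorem 3.4].

### 2.4. Straight sequences and ratchets

**Definition 2.5.** Let $\mathbf c=(c_1,\dots,c_k)$ be a sequence of codewords, with $k\ge2$.

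1. $\mathbf c$ is *straight* in a realization if there are distinct points $p_1,\dots,p_k$, in this order on a line, with $c(p_b)=c_b$ for all $b$.
2. $\mathbf c$ is *feasible* if, for each neuron $i$, the set $I_i=\{b:i\in c_b\}$ is a (possibly empty) interval of integers.

The term "feasible" comes from [8]. A sequence that is straight in a convex realization is feasible.

**Definition 2.6 (Ratchet).** A *ratchet* of $\mathbf c$ is a sequence $(\gamma_1,\dots,\gamma_k)$ of subsets of $[n]$ satisfying the following conditions.

- **R(i):** $\gamma_1\cup\dots\cup\gamma_k\in\Delta(\mathcal C)$.
- **R(ii):** $\gamma_1\subseteq c_1$ and $\gamma_k\subseteq c_k$, but $\gamma_b\not\subseteq c_b$ for some $b$.
- **R(iii):** For $1<b<k$,
$$\operatorname{Tk}\big(\gamma_b\cap(c_b\cup\gamma_{b-1})\big)=\operatorname{Tk}(\gamma_b)=\operatorname{Tk}\big(\gamma_b\cap(c_b\cup\gamma_{b+1})\big).$$

These conditions depend only on $\Delta(\mathcal C)$ and the operator $\langle\cdot\rangle$, so they do not change when $\mathcal C$ is replaced by $\widehat{\mathcal C}$.

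**Remark 2.7.** For $k=3$, a ratchet exists exactly when some face $\gamma\not\subseteq c_2$ has the same trunk as both $\gamma\cap(c_1\cup c_2)$ and $\gamma\cap(c_2\cup c_3)$. This is essentially the obstruction in [11, Lemma 3.2], on which wheels are based; see also the formulation in [12, Lemma 4.2]. The next example shows that three terms are not enough in general.

**Example 2.8.** Consider the intersection-complete code
$$\mathcal E=\{\mathbf{1234},124,134,13,14,23,24,1,2,3,4,\varnothing\}.$$
Here $\langle12\rangle=124$ and $\langle34\rangle=134$. Hence $(1,124,134,4)$ is a ratchet of the sequence $(1,2,3,4)$. Using Remark 2.7, one checks that no three-term subsequence has a ratchet.

Finally, we extend the Path-of-Facets Condition of [9] to longer paths.

**Definition 2.9.** A *path of facets* in $\mathcal C$ is a sequence $(F_1,\dots,F_k)$ of $k\ge3$ distinct maximal codewords with the following properties, where $\tau=F_1\cap\dots\cap F_k$ and $E_b=F_b\cap F_{b+1}$:

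1. $\operatorname{Tk}(\tau)=\{F_1,\dots,F_k,E_1,\dots,E_{k-1}\}$;
2. each pair $\{F_b,F_{b+1}\}$ is exclusive.

We call $\tau$ the *core* of the path. It is a missing intersection.

**Example 2.10.** The code $\{\mathbf{123},\mathbf{1246},\mathbf{145},\mathbf{356},12,14,3,5,6,\varnothing\}$ of [1] has the path of facets $(123,1246,145)$. Its core $1$ is the only missing intersection, and $(3,356,5)$ is a ratchet. The code of [11, Theorem 3.1], the codes $\mathcal L_n$ of [8], and the code $\mathcal C_{\rm TL}$ of [13] also have a path of facets whose core is the only missing intersection.

## 3. Results

Our main result is the following.

**Theorem 3.1 (Straight sequences).** Let $\mathcal C$ be an intersection-complete code, and let $\mathbf c$ be a sequence of codewords. Then $\mathbf c$ is straight in some convex realization of $\mathcal C$ if and only if $\mathbf c$ is feasible and has no ratchet. Given $\mathbf c$ and the list of codewords, this can be decided in polynomial time.

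Its proof leads to two characterizations of convexity.

**Theorem 3.2 (Paths of facets).** Let $\mathcal C$ be a code with $m$ maximal codewords and a path of facets $\mathbf F=(F_1,\dots,F_k)$. Assume that every missing intersection contains the core of $\mathbf F$. Then the following are equivalent:

1. $\mathcal C$ is convex;
2. $\mathcal C$ has no local obstructions, and $\mathbf F$ has no ratchet;
3. $\mathbf F$ is feasible and has no ratchet.

Condition (3) can be checked in polynomial time. When it holds, $\mathcal C$ has a convex realization in $\mathbb R^{m-k+2}$.

Next, suppose that $\mathcal C$ has exactly one missing intersection $\tau$, and that $\tau$ lies in at most three maximal codewords. If $\tau$ is not their intersection, then $\mathcal C$ is convex by Lemma 2.2(a). If it is, then Lemma 2.3(c) shows that $\tau$ is a local obstruction, except in the situation of the next theorem. This situation is the Path-of-Facets Condition of [9]. Unlike Theorem 3.2, it allows additional non-maximal codewords in $\operatorname{Tk}(\tau)$.

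**Theorem 3.3 (One missing intersection).** Let $\tau$ be the only missing intersection of $\mathcal C$. Assume that exactly three maximal codewords $F_1,F_2,F_3$ contain $\tau$, and that $F_1\cap F_3=\tau$, while $F_1\cap F_2\ne\tau$ and $F_2\cap F_3\ne\tau$. Then $\mathcal C$ is convex if and only if there is a feasible sequence of codewords $F_1=c_1,c_2,\dots,c_k=F_3$ that has no ratchet and satisfies $c_b\cap c_{b+1}\ne\tau$ for all $b$.

The remaining results concern max-generated codes. In particular, they apply to minimal codes.

**Theorem 3.4.** Let $\mathcal C$ be a max-generated code in which no nonempty intersection of two distinct maximal codewords is a proper subset of another such intersection. Then $\mathcal C$ is convex if and only if it is max-intersection-complete.

**Theorem 3.5 (Four maximal codewords).** Let $\mathcal C$ be a max-generated code with four maximal codewords. Then $\mathcal C$ is convex if and only if at least one of the following holds:

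1. $\mathcal C$ is max-intersection-complete;
2. $\mathcal C$ has no local obstructions and at most four exclusive pairs.

**Corollary 3.6.** Conjecture 1.1 holds for max-generated codes with four maximal codewords whose common intersection is a codeword. This includes all minimal codes with nerve L9 to L27. The conjecture fails for a code on six neurons and for a minimal code on seven neurons.

We prove Theorem 3.1 in Sections 3.1–3.3, Theorems 3.2 and 3.3 in Section 3.4, and the remaining results in Sections 3.5 and 3.6.

### 3.1. Ratchets preclude straightness

The *gauge* of a convex open set $U$ containing the origin is the function $u(p)=\inf\{t>0:p\in tU\}$. It is convex and continuous, and $U=\{u<1\}$. The gauge of a finite intersection is the maximum of the gauges.

**Proposition 3.7.** Let $\mathcal C$ be any code. A sequence that is straight in a convex realization of $\mathcal C$ has no ratchet.

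*Proof.* Let $p_1,\dots,p_k$ be as in Definition 2.5, and suppose that $(\gamma_b)$ is a ratchet. By R(i), we may place the origin in $U_\Gamma$, where $\Gamma=\bigcup_b\gamma_b$. For $\sigma\subseteq\Gamma$, let $u_\sigma$ be the gauge of $U_\sigma$.

Put $\mu_b=u_{\gamma_b}(p_b)$, so that $\mu_b<1$ exactly when $\gamma_b\subseteq c_b$. Let $\mu=\max_b\mu_b$, and let $b$ be the least index with $\mu_b=\mu$. By R(ii), we have $\mu\ge1$ and $1<b<k$.

Set $\varphi=u_{\gamma_b\cap\gamma_{b-1}}$ and $\psi=u_{\gamma_b\cap\gamma_{b+1}}$. By R(iii),
$$\max(u_{\gamma_b\cap c_b},\varphi)=u_{\gamma_b}=\max(u_{\gamma_b\cap c_b},\psi).$$
Since $u_{\gamma_b\cap c_b}(p_b)<1\le\mu$, continuity gives $\varphi=u_{\gamma_b}=\psi$ near $p_b$.

Now $\varphi(p_{b-1})\le\mu_{b-1}<\mu=\varphi(p_b)$, so convexity gives $\varphi>\mu$ on the segment $(p_b,p_{b+1}]$. On the other hand, $\psi(p_b)=\mu$ and $\psi(p_{b+1})\le\mu_{b+1}\le\mu$, so $\psi\le\mu$ on that segment. This is a contradiction. ∎

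### 3.2. Trimming

Fix a sequence $\mathbf c$ and a codeword $G$. The following procedure searches for a ratchet inside $G$. Start with $\gamma_1=\dots=\gamma_k=G$, and put $\gamma_0=\gamma_{k+1}=\varnothing$. For $b\in[k]$,

- a *left trim at $b$* replaces $\gamma_b$ by $\langle\gamma_b\cap(c_b\cup\gamma_{b-1})\rangle$;
- a *right trim at $b$* replaces $\gamma_b$ by $\langle\gamma_b\cap(c_b\cup\gamma_{b+1})\rangle$.

At all times, $\gamma_b\in\widehat{\mathcal C}$ and $G\cap c_b\subseteq\gamma_b$, and a trim can only shrink $\gamma_b$. Perform trims that remove at least one neuron, in any order, until none is available. This takes at most $kn$ steps. We say that trimming *succeeds* if it ends with $\gamma_b=G\cap c_b$ for all $b$.

**Lemma 3.8.** Trimming succeeds if and only if $\mathbf c$ has no ratchet consisting of subsets of $G$.

*Proof.* The final state satisfies R(i) and R(iii). It also has $\gamma_1=G\cap c_1$ and $\gamma_k=G\cap c_k$, because no left trim at $1$ or right trim at $k$ is available. So if trimming fails, the final state is a ratchet.

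Conversely, let $(\beta_b)$ be a ratchet consisting of subsets of $G$. We claim that every trim preserves the containments $\beta_b\subseteq\gamma_b$. For $b\in\{1,k\}$, this holds because $\beta_b\subseteq G\cap c_b$. For other $b$, R(iii) gives
$$\beta_b\subseteq\langle\beta_b\cap(c_b\cup\beta_{b\pm1})\rangle\subseteq\langle\gamma_b\cap(c_b\cup\gamma_{b\pm1})\rangle.$$
Hence trimming fails, by R(ii). ∎

We now convert a successful run into convex functions. Assume that $\mathbf c$ is feasible. For $s\in[1,k]$, define
$$d_i(s)=\begin{cases}\operatorname{dist}\big(s,\,[\min I_i-\tfrac13,\ \max I_i+\tfrac13]\big)&\text{if }I_i\ne\varnothing,\\ 1&\text{if }I_i=\varnothing.\end{cases}$$
These functions are convex and piecewise linear. For $0<\lambda\le\frac16$, feasibility gives
$$\{i:d_i(s)<\lambda\}=\begin{cases}c_b&\text{if }|s-b|<\tfrac13+\lambda,\\ c_b\cap c_{b+1}&\text{if }b+\tfrac13+\lambda\le s\le b+\tfrac23-\lambda.\end{cases}\tag{1}$$
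The two cases cover all $s\in[1,k]$. For larger $\lambda$, the left-hand side of (1) need not lie in $\widehat{\mathcal C}$. The next lemma repairs this within one codeword.

**Lemma 3.9.** Let $\mathbf c$ be feasible with no ratchet, and let $G\in\mathcal C$. Then there are $\kappa\in(0,1]$ and convex piecewise-linear functions $g_i:[1,k]\to\mathbb R$, for $i\in G$, such that

(a) $\kappa d_i\le g_i\le d_i$;

(b) $\{i\in G:g_i(s)<\lambda\}\in\widehat{\mathcal C}$ for all $s\in[1,k]$ and all $\lambda>0$.

*Proof.* By Lemma 3.8, trimming succeeds, say in $T$ steps. Let $R_t$ be the set of neurons removed in step $t$, and let $\gamma_b(t)$ be the value of $\gamma_b$ after that step. Put $w_t=(7k)^{-t}$ and
$$h_t(s)=\begin{cases}b+\tfrac23-s&\text{if step $t$ is a left trim at }b,\\ s-b+\tfrac23&\text{if step $t$ is a right trim at }b.\end{cases}$$
Note that $h_t<k$ on $[1,k]$. Define
$$g_i=\max\big(\{0\}\cup\{w_th_t:i\in R_t\}\big).$$

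During the run, let $J_i=\{b:i\in\gamma_b\}$. A left trim at $b$ can remove $i$ only if $b-1\notin J_i$, and a right trim at $b$ only if $b+1\notin J_i$. By induction, $J_i$ is always an interval containing $I_i$. Left trims remove only its least element, and right trims remove only its greatest element. At the end, $J_i=I_i$.

*Part (a).* Take $\kappa=w_T/6$. First suppose that $I_i=\varnothing$. Then $g_i\le w_1k<1$. Given $s$, let $b$ be a nearest integer. The step that removes $i$ from $\gamma_b$ has $h_t(s)\ge\frac16$, so $g_i(s)\ge\kappa$.

Now suppose that $I_i=\{l,\dots,l'\}$. Then $i$ is removed by one left trim at each $b<l$ and by one right trim at each $b>l'$. All of these steps have $h_t\le d_i$. Wherever $d_i>0$, equality holds for the trim at $l-1$ or for the trim at $l'+1$. This proves (a).

*Part (b).* Fix $s$ and $\lambda$, and let $b$ be an integer nearest to $s$. By left–right symmetry, we may assume $b\le s\le b+\frac12$. Let $B=\{t:w_th_t(s)\ge\lambda\}$. The set in (b) is $G\smallsetminus\bigcup_{t\in B}R_t$. If $B$ is empty, this set is $G$. Otherwise, let $t_2=\max B$.

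Call a step *main* if it is a left trim at a position $\ge b$ or a right trim at a position $\le b$. Main steps have $h_t(s)\ge\frac16$. The only other steps that can have $h_t(s)>0$ are right trims at $b+1$.

If $t<t_2$ is a main step, then
$$w_th_t(s)\ge\tfrac76k\,w_{t_2}>w_{t_2}h_{t_2}(s)\ge\lambda.$$
So the main steps in $B$ are exactly the main steps up to time $t_2$. After a main step removes $i$, we have $b\notin J_i$. Conversely, every trim at $b$ is a main step. Therefore, deleting from $G$ the sets $R_t$ for the main steps in $B$ leaves exactly $\gamma_b(t_2)$.

If $B$ contains no other steps, we are done. Otherwise, let $t_1\le t_2$ be the last right trim at $b+1$ that lies in $B$. All right trims at $b+1$ have the same function $h_t$, so those in $B$ are exactly those up to time $t_1$. Up to time $t_2$, a neuron of $\gamma_b(t_2)$ can leave $\gamma_{b+1}$ only through a right trim. Hence the set in (b) equals $\gamma_b(t_2)\cap\gamma_{b+1}(t_1)$, which lies in $\widehat{\mathcal C}$. ∎

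### 3.3. Gluing codewords to a line

Lemma 3.9 treats one codeword at a time, and codewords that share a neuron may assign it different functions. The next construction combines these functions so that they do not interfere. Its first family of inequalities comes from the realization of Cruz *et al.* [2, Proposition 4.3].

**Proposition 3.10.** Let $\mathcal C$ be any code, let $\mathbf c$ be a feasible sequence with no ratchet, and let $G_1,\dots,G_r\in\mathcal C$. Then there are convex open sets $U_1,\dots,U_n\subseteq\mathbb R^{r+1}$ with the following properties.

1. The sequence $\mathbf c$ is straight, and each of $\varnothing,G_1,\dots,G_r$ is the codeword at some point.
2. The codeword at any point is $\varnothing$, some $c_b$, some $c_b\cap c_{b+1}$, or a set $\sigma\in\widehat{\mathcal C}$ such that
$$c_b\cap c_{b+1}\cap H\subseteq\sigma\subseteq H$$
for some $b$ and some intersection $H$ of one or more of the $G_a$.

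*Proof.* **Step 1: Coordinates.** For $a\in[r]$, let $g_i^a$ be the functions that Lemma 3.9 gives for $G_a$, and choose one $\kappa\in(0,1]$ that works for all $a$. Also put $G_0=[n]$ and $g_i^0=d_i$. Set
$$K=2/\kappa,\qquad \varepsilon=K^{-r-1},\qquad \delta=\frac{\varepsilon}{6K^r}.$$
We work in the affine span of the open $(r+1)$-simplex
$$X=\{(y,z,x_1,\dots,x_r)\in\mathbb R_{>0}^{r+2}:\ y+z+x_1+\dots+x_r=1\}.$$
On $X$, put $x_0=y+z$ and $s=(y+kz)/x_0\in(1,k)$. Both $x_0$ and $x_0s$ are linear. Hence each function $x_0\,g_i^a(s)$ is a maximum of finitely many linear functions.

**Step 2: Concave thresholds.** For $a\in\{0,\dots,r\}$, define
$$\theta_a=\min_\pi\ \sum_{j=0}^rK^jx_{\pi(j)},$$
where $\pi$ ranges over the permutations of $\{0,\dots,r\}$ with $\pi(0)=a$. Each $\theta_a$ is concave, and $1\le\theta_a\le K^r$.

At a given point, let $x_{a^*}$ be a largest of $x_0,\dots,x_r$. Then $x_{a^*}\ge1/(r+1)>\varepsilon$. We claim that
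$$x_a<\varepsilon\quad\Longrightarrow\quad\theta_{a^*}\le\kappa\,\theta_a.\tag{2}$$
By the rearrangement inequality, $\theta_{a^*}$ is the minimum of the displayed sum over *all* permutations. Take a permutation $\pi$ that attains $\theta_a$, and move $a$ from the first position to the last. This gives
$$\theta_{a^*}\le\sum_{j=1}^rK^{j-1}x_{\pi(j)}+K^rx_a\le\frac{\theta_a}{K}+\frac1K\le\kappa\,\theta_a,$$
as claimed.

**Step 3: The sets.** Let $U_i$ be the set of points of $X$ that satisfy, for every $a\in\{0,\dots,r\}$,
$$\begin{cases}x_a<\varepsilon&\text{if }i\notin G_a,\\ x_0\,g_i^a(s)<\delta\,\theta_a&\text{if }i\in G_a.\end{cases}\tag{3}$$
Each $U_i$ is convex and open. Outside $X$, the codeword is $\varnothing$.

For $p\in X$, define
$$A(p)=\{a:x_a\ge\varepsilon\},\qquad \sigma_a(p)=\{i\in G_a:g_i^a(s)<\delta\theta_a/x_0\}.$$
Note that $a^*\in A(p)$. We claim that
$$c(p)=\bigcap_{a\in A(p)}\sigma_a(p).\tag{4}$$
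The containment $\subseteq$ follows from (3). For the reverse containment, let $i$ belong to the right-hand side. We need to verify (3) only for $a\notin A(p)$ with $i\in G_a$. Using Lemma 3.9(a), the fact that $i\in\sigma_{a^*}(p)$, and (2), we obtain
$$x_0\,g_i^a(s)\le x_0\,d_i(s)\le\frac{x_0\,g_i^{a^*}(s)}{\kappa}<\frac{\delta\,\theta_{a^*}}{\kappa}\le\delta\,\theta_a.$$
This proves (4).

**Step 4: The codewords.** If $0\in A(p)$, then $\delta\theta_0/x_0\le\frac16$. So by (1), $\sigma_0(p)$ is some $c_b$ or some $c_b\cap c_{b+1}$. For $a\ge1$, Lemma 3.9(b) gives $\sigma_a(p)\in\widehat{\mathcal C}$. Finally, if $s\in[b,b+1]$ and $i\in c_b\cap c_{b+1}\cap G_a$, then $g_i^a(s)=0$, so $i\in\sigma_a(p)$. Property (2) now follows from (4), where $H$ is the intersection of the $G_a$ with $a\in A(p)\smallsetminus\{0\}$.

For property (1), consider the segment of $X$ on which $x_1=\dots=x_r=\varepsilon/2$. There $A(p)=\{0\}$, and $s$ is an affine parameter with range $(1,k)$. By (1) and (4), the sequence $\mathbf c$ is straight. Near the vertex $x_a=1$, we have $A(p)=\{a\}$ and $kx_0<\delta$, so the codeword is $G_a$. ∎

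*Proof of Theorem 3.1.* The conditions are necessary by convexity and Proposition 3.7. For sufficiency, apply Proposition 3.10 with $G_1,\dots,G_r$ running through all codewords. Since $\widehat{\mathcal C}=\mathcal C$, the resulting sets realize exactly $\mathcal C$. By Lemma 3.8, we can test for ratchets by trimming once for each maximal codeword, and this takes polynomial time. ∎

### 3.4. Convexity of codes with a path of facets

Part (a) of the next lemma is an instance of order-forcing [8]. We include the short argument.

**Lemma 3.11.** Let $\mathbf F=(F_1,\dots,F_k)$ be a path of facets in a code $\mathcal C$.

(a) $\mathbf F$ is straight in every convex realization of $\mathcal C$.

(b) If $\mathcal C$ has no local obstructions, then $\mathbf F$ is feasible.

*Proof.* We use the notation of Definition 2.9.

(a) For $1<b<k$, the open sets $\bigcup_{j<b}U_{E_j}$ and $\bigcup_{j\ge b}U_{E_j}$ cover $U_\tau$, and their intersection is $U_{F_b}$. A segment from $U_{F_{b-1}}$ to $U_{F_k}$ lies in $U_\tau$ and meets both open sets, so it meets $U_{F_b}$. Choose $p_1\in U_{F_1}$ and $p_k\in U_{F_k}$. Then choose $p_b\in[p_{b-1},p_k]\cap U_{F_b}$ for $b=2,\dots,k-1$ in turn.

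(b) Suppose that $\mathbf F$ is not feasible. Among the sets $\sigma=F_j\cap F_{j'}$ such that $\sigma\not\subseteq F_b$ for some $j<b<j'$, choose one that is maximal under inclusion, and fix such an index $b$. This set contains $\tau$, so it is nonempty and every maximal codeword containing it is on the path. It is not a codeword, because it lies in two non-consecutive terms of $\mathbf F$.

If $F_l$ and $F_{l'}$ contain $\sigma$ and $l<b<l'$, then $F_l\cap F_{l'}=\sigma$ by maximality. So the link of $\sigma$ is disconnected, and $\sigma$ is a local obstruction. ∎

*Proof of Theorem 3.2.* The implication (1)⇒(2) follows from Lemma 2.3(a), Lemma 3.11(a), and Proposition 3.7. The implication (2)⇒(3) is Lemma 3.11(b).

Assume (3), and apply Proposition 3.10 to $\mathbf F$ and the $r=m-k$ maximal codewords that are not on the path. None of these contains the core. So, by hypothesis, every element of $\widehat{\mathcal C}$ contained in one of them is a codeword. The sets $F_b\cap F_{b+1}$ are codewords too. We thus obtain a convex realization in $\mathbb R^{m-k+1}$ of a subcode of $\mathcal C$ that contains all maximal codewords. Lemma 2.2(b) now gives (1) and the dimension bound. The running time follows from Lemma 3.8. ∎

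**Example 3.12** (Example 2.8 continued)**.** Let
$$\mathcal C=\mathcal E\cup\{\mathbf{158},\mathbf{2568},\mathbf{3678},\mathbf{478},58,68,78\}.$$
The four new maximal codewords form a feasible path of facets, and its core $8$ is the only missing intersection. The ratchet $(1,124,134,4)$ shows that $\mathcal C$ is not convex.

Now add the codeword $12$. After the two ends are trimmed, the run for $G=1234$ continues as follows:
$$(1,1234,1234,4)\to(1,12,1234,4)\to(1,12,134,4)\to(1,12,13,4)\to(1,12,3,4)\to(1,2,3,4).$$
So $\mathcal C\cup\{12\}$ is convex, although it is not max-intersection-complete.

*Proof of Theorem 3.3.* Suppose that $\mathcal C$ is convex, and take a segment from $U_{F_1}$ to $U_{F_3}$ in a convex realization. It splits into finitely many intervals, possibly single points, on which the codeword is constant. The resulting sequence is straight, so it is feasible and has no ratchet. Since the $U_i$ are open, one of any two consecutive terms contains the other. So their intersection is a codeword, and it differs from $\tau$.

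Conversely, let $\mathbf c$ be a sequence as in the statement. By feasibility, every term contains $\tau$, and therefore lies in $F_1$, $F_2$, or $F_3$. Let $l$ be the last index with $c_l\subseteq F_1$ and $c_l\not\subseteq F_2$. Let $l'$ be the first index after $l$ with $c_{l'}\not\subseteq F_2$. Then $c_{l'}\subseteq F_3$, so $c_l\cap c_{l'}=\tau$, and hence $l'\ge l+2$.

Replace $\mathbf c$ by its subsequence $(F_1,c_{l+1},\dots,c_{l'-1},F_3)$. Subsequences of straight sequences are straight. So Theorem 3.1, applied to $\widehat{\mathcal C}$, shows that the new sequence is feasible and has no ratchet. The intersection of any two consecutive terms now properly contains $\tau$ and lies in $F_2$.

Apply Proposition 3.10 to this sequence and to all maximal codewords other than $F_1$ and $F_3$. We check that $\tau$ is not among the sets $\sigma$ in property (2). If $H$ involves a maximal codeword other than $F_2$, then $\tau\not\subseteq H$. If $H=F_2$, then $\sigma\supseteq c_b\cap c_{b+1}\supsetneq\tau$. Hence every codeword that occurs lies in $\widehat{\mathcal C}\smallsetminus\{\tau\}=\mathcal C$, and Lemma 2.2(b) completes the proof. ∎

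### 3.5. Forced intersections in max-generated codes

Let $F$ be a maximal codeword. A maximal codeword $F'\ne F$ is a *neighbor* of $F$ if $F\cap F'$ is maximal under inclusion among the intersections of $F$ with the other maximal codewords. The members of an exclusive pair are neighbors of each other. The next lemma is in the spirit of Jeffs' sunflower theorem [6].

**Lemma 3.13.** Consider a convex realization of a max-generated code $\mathcal C$. Let $F_1,\dots,F_\ell$ be neighbors of $F$, where $\ell\ge1$, and put $\tau=F\cap F_1\cap\dots\cap F_\ell$. Then $\tau\in\mathcal C$ if either of the following holds:

(a) some compact convex set $Y\subseteq U_\tau$ meets every $U_{F\cap F_j}$ but does not meet $U_F$;

(b) $F_1\cap\dots\cap F_\ell\not\subseteq F$.

*Proof.* If (b) holds, choose a point in each $U_{F_j}$. Their convex hull lies in $U_{F_1\cap\dots\cap F_\ell}$, which is disjoint from $U_F$. So (a) holds.

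Assume (a). Place the origin in $U_F$, and let $\mu\ge1$ be the minimum on $Y$ of the gauge of $U_F$. The set $Y'=\mu^{-1}Y$ still satisfies (a), and it contains a boundary point $q$ of $U_F$. Let $c=c(q)$, so that $c\supseteq\tau$. The open set $U_c$ meets $U_F$, so $c\subseteq F$.

Fix $j$, and take $p\in Y'\cap U_{F\cap F_j}$. The point $q$ lies in the closure of $U_{F\cap F_j}$. So for small $t>0$, the point $(1-t)q+tp$ lies in $U_{F\cap F_j}\cap U_c\cap Y'$. Its codeword contains $c\cup(F\cap F_j)$ and differs from $F$. Since $\mathcal C$ is max-generated, this codeword lies in a maximal codeword $F'\ne F$.

Because $F_j$ is a neighbor of $F$, we have $F\cap F'=F\cap F_j$. Thus $c\subseteq F_j$. This holds for every $j$, so $c=\tau$. ∎

*Proof of Theorem 3.4.* One direction is Lemma 2.2(a). For the other, assume that $\mathcal C$ is convex, and let $\tau$ be a nonempty intersection of two or more maximal codewords. Write $\tau=F\cap F_1\cap\dots\cap F_\ell$ using as few maximal codewords as possible. By hypothesis, each $F_j$ is a neighbor of $F$. By minimality, Lemma 3.13(b) applies. So $\tau\in\mathcal C$. ∎

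**Remark 3.14.** The hypothesis of Theorem 3.4 holds whenever all pairs are exclusive. For $m\ge3$ independent, uniformly random subsets of $[n]$, this has probability at least $1-m^3(7/8)^n$. Thus the converse of Lemma 2.2(a) holds for typical minimal codes when $n$ is large compared with $\log m$.

### 3.6. Codes with four maximal codewords

Let $\mathcal C$ be max-generated, with maximal codewords $F_1,\dots,F_4$ and no local obstructions. For nonempty $S\subseteq[4]$, put $F_S=\bigcap_{a\in S}F_a$. Call $S$ a *support* if $F_S\not\subseteq F_a$ for all $a\notin S$. The two-element supports correspond to the exclusive pairs, and we call them *edges*.

A nonempty intersection of supports is a support. For any nonempty $S$, we have $F_S=F_{S'}$, where $S'$ is the smallest support containing $S$. For each neuron $i$, the set $S_i=\{a:i\in F_a\}$ is either empty or a support.

A support $S$ is *missing* if $F_S\notin\mathcal C$. In that case, by Lemma 2.3(c), the complex $\mathcal N_S$ generated by the supports properly contained in $S$ is contractible. This has three consequences:

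- no edge is missing;
- a missing triple contains exactly two edges;
- if $1234$ is missing, then $\mathcal N_{1234}$ is a tree, a triangle with a pendant edge, two triangles sharing an edge, or three triangles sharing a vertex.

In the labels of [1, Figure 1], these complexes are L13 or L14, L18, L22, and L26.

**Lemma 3.15.** If $\mathcal C$ has a missing support and at least five edges, then $\mathcal C$ is not convex.

*Proof.* Suppose that $\mathcal C$ has a convex realization.

**Case 1: a triple is missing.** Say that $123$ is missing and $13$ is not an edge. Then the other five pairs are edges, and $(F_1,F_2,F_3)$ is a path of facets. Both $F_{14}\cup F_{24}$ and $F_{24}\cup F_{34}$ have trunk $\{F_4\}$. So $(F_{14},F_4,F_{34})$ is a ratchet, which contradicts Lemma 3.11(a) and Proposition 3.7.

If no triple is missing, then $1234$ is missing. Since there are at least five edges, $\mathcal N_{1234}$ has two or three triangles.

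**Case 2: $\mathcal N_{1234}$ has facets $123$ and $234$.** All pairs except $14$ are edges. Take a segment $Y$ from $U_{F_1}$ to $U_{F_4}$. It lies in $U_{F_{1234}}=U_{F_{123}}\cup U_{F_{234}}$, so it meets $U_{F_{123}}\cap U_{F_{234}}=U_{F_{23}}$.

Neither $(F_1,F_2,F_3)$ nor $(F_1,F_3,F_2)$ is feasible, so $Y$ cannot meet both $U_{F_2}$ and $U_{F_3}$. By symmetry, assume that it misses $U_{F_2}$. Lemma 3.13(a), applied to $F_2$ and its three neighbors, gives $F_{1234}\in\mathcal C$. This is a contradiction.

**Case 3: $\mathcal N_{1234}$ has facets $124$, $134$, and $234$.** Then $14,24,34$ are edges. At least two of $12,13,23$ are also edges, say $12$ and $13$. Hence $F_2,F_3,F_4$ are neighbors of $F_1$, and $F_{234}\not\subseteq F_1$. Lemma 3.13(b) gives $F_{1234}\in\mathcal C$, again a contradiction. ∎

**Lemma 3.16.** If $\mathcal C$ has a missing support and at most four edges, then $\mathcal C$ is convex.

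*Proof.* We label each point $p$ of a bounded convex open set by a nonempty set $Q(p)\subseteq[4]$, and we put $U_i=\{p:Q(p)\subseteq S_i\}$. The codeword at $p$ is then $F_{Q(p)}$. By Lemma 2.2(b), it suffices to find a labeling with these properties:

- every singleton occurs as a label;
- every $F_{Q(p)}$ is a codeword;
- $\{p:Q(p)\subseteq S\}$ is convex and open for every support $S$.

We use four models, up to relabeling.

- *Path with edges $12,23,34$.* On $(0,7)$, use the label $\{a\}$ on $(2a-2,2a-1)$ and $\{a,a+1\}$ on $[2a-1,2a]$.
- *Star with center $2$.* Take an open triangle with barycentric coordinates $x_1,x_3,x_4$. Use $\{a\}$ where $x_a>0.9$, use $\{2,a\}$ where $0.8\le x_a\le0.9$, and use $\{2\}$ elsewhere.
- *Paw with triangle $124$ and edge $23$.* Take an open triangle with barycentric coordinates $x_1,x_2,x_4$. Use $\{3\}$ where $x_2>0.9$, use $\{2,3\}$ where $0.8\le x_2\le0.9$, and use $\{a:x_a\ge\frac14\}$ elsewhere.
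- *Cycle with edges $12,23,34,14$* (compare [2, Figure 2.1]). In an open disk, use $\{4\},\{1\},\{2\},\{3\}$ on the open sectors with angles in $(0^\circ,20^\circ)$, $(70^\circ,90^\circ)$, $(140^\circ,160^\circ)$, $(210^\circ,230^\circ)$, respectively. Label each gap by the union of the two adjacent labels, and label the center by $[4]$.

In each model, $\{p:Q(p)\subseteq S\}$ is convex and open whenever $S$ is connected in the named graph. The only exceptions are $S=134$ and $S=234$ in the cycle.

We first show that the following condition suffices for convexity:

$(*)$ None of $13,34,134$ is a support. Moreover, if $1234$ is missing, then $23$ and $124$ are faces of $\mathcal N_{1234}$.

Assume $(*)$. Then every support is connected in the paw. If a non-edge among $12,23,24$ has smallest containing support $123$ or $234$, then that triple contains at most one edge, so it is not missing. It follows that $F_{23}\in\mathcal C$, and that each of $F_{12},F_{14},F_{24}$ is either a codeword or equal to $F_{124}$.

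If $F_{124}\in\mathcal C$, the paw model applies. Otherwise, $124$ is a missing support, and its two edges form a tree together with $23$. Every support is connected in this tree, because its intersection with $124$ is empty or a support. So the path or star model applies. This proves that $(*)$ suffices.

**Case 1: $1234$ is missing.** If $\mathcal N_{1234}$ is a tree, use the path or star model. In the three remaining cases, we relabel so that $(*)$ holds.

- For facets $124$ and $23$, condition $(*)$ is immediate.
- For facets $124$ and $234$, the pair $24$ is an edge. So one of $12,14,23,34$ is not an edge, and by symmetry we may assume it is $34$.
- For facets $123$, $124$, and $234$, the pairs $12,23,24$ are edges. So at least two of $13,14,34$ are not edges, and by symmetry we may assume these include $13$ and $34$.

**Case 2: $1234$ is not missing.** Then some triple is missing, say $123$ with edges $12$ and $23$. Since $13$ is not a support, neither is $134$. If $34$ is not an edge, then $(*)$ holds. The case in which $14$ is not an edge is symmetric.

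Otherwise, the edges are exactly $12,23,34,14$. Since $24$ is not a support, $124$ and $234$ are not both supports. After exchanging $1$ and $3$ if necessary, $234$ is not a support. The cycle model now applies. ∎

*Proof of Theorem 3.5.* Combine Lemmas 2.2(a), 2.3(a), 3.15, and 3.16. ∎

*Proof of Corollary 3.6.* Suppose that $\mathcal C$ is max-generated and non-convex, has no local obstructions, and satisfies $F_{1234}\in\mathcal C$. By Theorem 3.5, we are in Case 1 of Lemma 3.15. As in the proof for L24 in [1], the tuple $(F_{14},F_{24},F_{34},F_{123})$ is then a wheel of every realization. Indeed, W(i) and W(ii) hold with $Z=U_{F_4}$. If $U_{F_{123}}=U_{F_{12}}\cup U_{F_{23}}$ is convex, then a segment from $U_{F_1}$ to $U_{F_3}$ meets $U_{F_{12}}\cap U_{F_{23}}=U_{F_2}$, which gives W(iii). This proves the first assertion. For the nerves L9 to L27, we have $F_{1234}=\varnothing\in\mathcal C$.

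For the counterexamples, consider
$$\begin{aligned}\mathcal D_6&=\{\mathbf{1236},\mathbf{1346},\mathbf{1456},\mathbf{23456},136,146,236,346,456,16,36,46,\varnothing\},\\ \mathcal D_7&=\{\mathbf{1347},\mathbf{12357},\mathbf{12467},\mathbf{2567},127,137,147,257,267,17,27,\varnothing\}.\end{aligned}$$
For $n\in\{6,7\}$, the code $\mathcal D_n$ is max-generated, has five exclusive pairs, and has $\{n\}$ as its only missing intersection. The complex $\mathcal N_{1234}$ is L26 for $\mathcal D_6$ and L22 for $\mathcal D_7$, so neither code has a local obstruction. In $\mathcal D_7$, the links of $17$ and $27$ are homotopy equivalent to circles, and the links of the five three-element codewords are disconnected. So $\mathcal D_7$ is minimal. By Theorem 3.5, neither code is convex.

It remains to find a realization of $\mathcal D_n$ with no wheel. Deleting neuron $n$ leaves a max-intersection-complete code, which has a convex realization $U_1,\dots,U_{n-1}$. Adding $U_n=U_1\cup\dots\cup U_{n-1}$ gives a realization of $\mathcal D_n$. For every $\sigma\ne\{n\}$, the set $U_\sigma=U_{\sigma\smallsetminus\{n\}}$ is convex.

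Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel of this realization. The set $Z$ meets $U_n$, so by W(ii), $\tau$ contains a neuron other than $n$. Hence $U_\tau\subseteq U_n$, and the convexity hypotheses of W(iii) hold. In particular, each $U_{\sigma_j}$ meets $U_\tau$.

If $\sigma_j=\{n\}$ for some $j$, then for $l\ne j$ we would have $U_{\sigma_l}\cap U_\tau\subseteq Z\cap U_\tau=\varnothing$, which is impossible. Therefore, deleting $n$ from all four sets gives a wheel of a convex realization. This contradicts [13, Theorem 3.4]. ∎

**Remark 3.17.** No example of this kind has fewer than six neurons. On at most five neurons, every realization of a non-convex code without local obstructions has a wheel [13, Theorems 3.8 and 4.15].

## 4. Discussion

Conjecture 1.1 proposes that non-local obstructions for codes with few maximal codewords come from regions that cannot be placed on a line. Our results show how far this idea goes. For one line in an intersection-complete code, ratchets are the only obstruction beyond feasibility. They also decide convexity, together with local obstructions, when all missing intersections lie along one path of facets. Among max-generated codes with four maximal codewords, wheels suffice unless the intersection of all four is missing, and in that case they can fail.

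Several questions are not settled here. First, we have not classified all codes with four maximal codewords. Those that are not max-generated are covered only when Theorem 3.2 or 3.3 applies, or when they contain a convex subcode with the same maximal codewords. Second, the criterion in Theorem 3.3 involves a search over sequences, and we do not know whether this search can be done in polynomial time. Third, it would be interesting to extend Theorem 3.2 from a path of facets to a tree, or to several paths that share neurons. Such extensions are a natural next step toward classifying minimal codes with five maximal codewords.
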